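# ESTIMATING A BIVARIATE TAIL IN ALL DIRECTIONS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $\bar F(x,y)=P[X>x,Y>y]$ in relative error, uniformly in $x,y>1$, with no restriction on the relative size of $x$ and $y$. The margins and the copula are unknown. We assume heavy tails and a second-order condition of power type, with exponent $\beta$, along finitely many unknown directions of the logarithmic plane. We prove that this condition holds for a large class of models, which includes many usual copulas but not the Gaussian one. We construct a Peaks-Over-Threshold estimator that selects its directions of extrapolation from the data. Uniformly on $\{\bar F\ge p\}$, with $p\le1/n$, its relative error is almost surely $O\big((\log\log n/n)^{\beta/(2\beta+2)}\log(1/p)\big)$ whenever this quantity tends to zero. This rate is minimax optimal up to the iterated logarithm.

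## 1 Introduction

For a heavy-tailed variable, the Peaks-Over-Threshold (POT) method replaces the tail above a threshold by a Pareto curve, as the Pickands–Balkema–de Haan Theorem suggests. Its value lies in its *relative* accuracy beyond the data. Suppose that
$$\bar F(x)=c\,x^{-\alpha}\big(1+O(\bar F(x)^\beta)\big).\tag{1.1}$$
Then a probability $p\le1/n$ can be estimated with relative error of order $n^{-\beta/(2\beta+1)}\log(1/p)$, as long as this is small (see Weissman (1978) and Smith (1987)). For the estimation of $\alpha$ the exponent is optimal (Hall and Welsh (1984)).

Di Bernardino, Maume-Deschamps and Prieur extended the method to two variables, using the limit theorem of Juri and Wüthrich (2003) for the upper tail of a copula. We recall their main result.

**Theorem A** (Di Bernardino, Maume-Deschamps and Prieur (2010), Theorem 9) *Let $F$ be absolutely continuous, with a known symmetric copula satisfying the condition of Juri and Wüthrich. Let the margins be in the Fréchet domain and satisfy Smith's second-order condition SR2. Take thresholds $u_{1,n},u_{2,n}\to\infty$ with equal exceedance probabilities, satisfying conditions (5.2) and (5.3) of that paper. Then their estimator $\hat F^*$ satisfies*
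$$\sup_{x>u_{1,n},\ y>u_{2,n}}|\hat F^*(x,y)-F(x,y)|\xrightarrow{P}0 .$$

This covers a whole quadrant, but only in absolute error. Since $F$ tends to 1 uniformly there, it does not determine the size of a small probability.

The relative-error results we know of cover a much smaller region. De Haan and Sinha (1999) and Drees and de Haan (2015) prove asymptotic normality under asymptotic dependence. Draisma, Drees, Ferreira and de Haan (2004) prove relative consistency in a version of the model of Ledford and Tawn (1997), which allows asymptotic independence. These papers treat dilations of a fixed set in standardized margins. For $\bar F(x,y)$, this means that $P[X>x]$ and $P[Y>y]$ stay comparable, a region we call the diagonal. The published version of Di Bernardino et al. (2013) also rests on the diagonal limit. Recent work on censored data (Bladt (2026), Necir (2026)) uses fixed coordinate ratios.

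Away from the diagonal, Wadsworth and Tawn (2013) extrapolate along rays in exponential margins. De Valk (2016) proves consistency for very general events, but for the *logarithm* of their probability. Section 6 shows that neither diagonal nor radial extrapolation is uniformly accurate in relative error, even without sampling noise.

In this paper we obtain relative accuracy in all directions simultaneously. We work in a bivariate analogue $\mathcal F(\beta,B)$ of (1.1), in which the copula is unknown and may be asymmetric, singular, asymptotically dependent or asymptotically independent. For every $F$ in this class, our estimator satisfies
$$\sup_{x,y>1:\ \bar F(x,y)\ge\exp(-n^{c})}\left|\frac{\hat{\bar F}(x,y)}{\bar F(x,y)}-1\right|\longrightarrow0\quad\text{a.s., for all }c<\frac{\beta}{2\beta+2}.\tag{1.2}$$
For $c>\beta/(2\beta+2)$, no estimator achieves this uniformly over the class, even in probability. The directions along which one should extrapolate are unknown, and need not be identifiable. The key step (Theorem 3) shows that all systems of directions that fit the data give nearly the same extrapolation.

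Section 2 introduces the model and Section 3 the estimator. Section 4 contains deterministic error bounds. The main results are Theorems 6 and 8 in Section 5. Section 6 gives examples, and the longer proofs are in the Appendix.

**Remark 1**

- Our assumption neither implies nor follows from those of Theorem A. It constrains $F$ away from the diagonal, where the Juri–Wüthrich condition is silent. It excludes the Gaussian copula with nonzero correlation, and margins with a slowly varying remainder.
- The absolute convergence of Theorem A holds for our estimator almost surely, for every $F$ with continuous margins (Corollary 7).

## 2 On the Pickands–Balkema–de Haan approximation away from the diagonal

The margins are continuous throughout. Let $Q=[0,\infty)^2$, $|z|=|z_1|+|z_2|$ and $\log_+x=\log(x\vee1)$. Put $Z=(\log_+X,\log_+Y)$ and, with componentwise inequalities,
$$S(z)=P[Z\ge z],\qquad\lambda(z)=-\log S(z),\qquad z\in Q .$$
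For $x,y>1$ we have $\bar F(x,y)=S(\log x,\log y)$, $\bar F_X(x)=S(\log x,0)$ and $\bar F_Y(y)=S(0,\log y)$.

**Definition 1** [Fan] *Let $B\ge3$. A fan of size $B$ is a sequence $V=(v_0,\dots,v_J)$ in $Q$, with $v_0$ on the horizontal axis and $v_J$ on the vertical axis, such that $|v_j|\le B$ and $\det(v_{j-1},v_j)\ge1/B$.*

A fan cuts $Q$ into sectors $\{av+bw:a,b\ge0\}$, where $v$ and $w$ are neighbours in $V$. Let $a_v(z)$ be the coefficient of $v$ when $z$ lies in a sector adjacent to $v$, and $0$ otherwise. If $a_v(z)>0$, adding $hv$ to $z$, with $h\ge0$, increases $a_v$ by $h$ and leaves the other coefficients unchanged. Define
$$\kappa=\sum_{v\in V}a_v,\qquad W_v=\{z\in Q:a_v(z)\ge\kappa(z)/2\}.$$
The cones $W_v$ cover $Q$ and have disjoint interiors. Neighbouring cones $W_v$ and $W_w$ meet along the ray through $v+w$. Definition 1 and Cramer's rule show that $a_v$ is $B^2$-Lipschitz, that $\kappa$ is $2B^2$-Lipschitz, and that
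$$B^{-2}\kappa(z)\le|z|\le B\kappa(z),\qquad J\le2B^3 .\tag{2.1}$$

**Definition 2** [Polygonal tail] *Let $\beta>0$. We write $F\in\mathcal F(\beta,B)$ if, for some fan $V$ of size $B$, the function $\ell=\lambda-\kappa$ satisfies $|\ell|\le B$ and*
$$|\ell(z+hv)-\ell(z)|\le Be^{-\beta a_v(z)}\qquad\text{for }v\in V,\ h\ge0,\ a_v(z)>0 .\tag{2.2}$$

**Remark 2** On the axes, (2.2) is (1.1). On a sector, $\xi=e^{-a}$ and $\eta=e^{-b}$ are monomials in $x$ and $y$, and $S=\xi\eta\,U(\xi,\eta)$ with $U=e^{-\ell}$. Condition (2.2) says that $U$ approaches its boundary values $U(0,\cdot)$ and $U(\cdot,0)$ at a power rate. These boundary values are unknown functions, so the class is nonparametric.

Up to marginal scaling, $\kappa$ is the exponent function of Wadsworth and Tawn (2013). Campbell and Wadsworth (2024) use piecewise linear models for the related gauge function.

We now define a threshold approximation. Fix $L>0$. If $\kappa(z)\le L$, put $\pi_{V,L}(z)=z$. Otherwise write $z=av+bw$ in its sector, with $a\ge b$, and put
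$$\pi_{V,L}(z)=(L-b^\circ)v+b^\circ w,\qquad b^\circ=b\wedge(L/2).$$
For $\kappa(z)\ge L$, the point $y=\pi_{V,L}(z)$ lies on the polygonal line $\{\kappa=L\}$. Its direction is between those of $z$ and $v+w$, and
$$z=y+hv+h'w,\qquad h,h'\ge0,\qquad y\in W_v,\qquad h'=0\ \text{ unless }y\in W_w .\tag{2.3}$$

**Proposition 1** *Let $F\in\mathcal F(\beta,B)$ have fan $V$. For all $L>0$ and all $z$ with $\kappa(z)\ge L$,*
$$\left|\log\frac{S(z)}{S(\pi_{V,L}(z))\,e^{-(\kappa(z)-L)}}\right|\le2Be^{-\beta L/2}.$$

*Proof:* The left side is $|\ell(z)-\ell(y)|$. Apply (2.2) to the two moves in (2.3). For each nontrivial move, the relevant coefficient is at least $L/2$. □

Definition 2 holds for many models given by explicit formulas.

**Definition 3** [Tame function] *A function or set is tame if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field expanded by restricted analytic functions and all real powers (Miller (1994)).*

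This includes every finite formula built from arithmetic operations, real powers, minima, maxima, and analytic functions evaluated on compact subsets of their domains.

**Theorem 2** *Suppose that $\bar F$ is positive and tame on $[1,\infty)^2$, and that $z\mapsto\log\bar F(e^{z_1},e^{z_2})$ is Lipschitz on $Q$. Suppose also that the margins are tame on $[1,\infty)$, with $\bar F_X(x)=O(\bar F(x,1))$ and $\bar F_Y(y)=O(\bar F(1,y))$. Then $F\in\mathcal F(\beta,B)$ for some $\beta>0$ and $B\ge3$.*

The proof is in the Appendix. The idea of writing a function as a monomial times a unit on each sector of a fan comes from the Newton polygon method (see Varchenko (1976)).

## 3 Estimating a bivariate tail with an unknown fan

Let $S_n$ be the empirical version of $S$, based on $(X_i,Y_i)_{i\le n}$. For nonnegative functions on $Q$ put
$$d(f,g)=\sup_Q\big|\sqrt f-\sqrt g\big| .$$
The construction uses a bound $B\ge3$ and a tolerance $\tau>0$. It does not use $\beta$.

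**Step 1:** For each fan $V$ of size $B$ and each integer $L\ge1$, define the POT extrapolation suggested by Proposition 1:
$$S_{V,L}(z)=S_n\big(\pi_{V,L}(z)\big)\,e^{-(\kappa(z)-L)_+}.\tag{3.1}$$

**Step 2:** Call $(V,L)$ *admissible* if
$$|\log S_n+L|\le2B\ \text{ on }\{\kappa=L\},\qquad\text{and}\qquad d(S_{V,L},S_n)\le\tau .\tag{3.2}$$

**Step 3:** Choose an admissible pair $(\hat V,\hat L)$ with $\hat L$ as small as possible, and put $\hat S=S_{\hat V,\hat L}$. If there is none, put $\hat S=S_n$.

For $x,y>1$ our estimators are
$$\hat{\bar F}(x,y)=\hat S(\log x,\log y),\qquad\hat F(x,y)=1-\hat S(\log x,0)-\hat S(0,\log y)+\hat S(\log x,\log y).$$

**Remark 3** The results hold for every choice of $\hat V$ in Step 3. The search is finite-dimensional but not convex, and we do not study its numerical cost. Taking the lowest threshold compatible with the data is a familiar univariate principle; see Drees and Kaufmann (1998) and Carpentier and Kim (2015).

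## 4 Deterministic error bounds

In the spirit of Donoho and Liu (1991), we bound the extrapolation error by a distance that the data control.

**Definition 4** [Stable function] *Let $V$ be a fan of size $B$, $L>0$ and $\delta\ge0$. A function $\mu:Q\to\mathbb R$ is $(V,L,\delta)$-stable if*

*(a) $\mu\le(\kappa\vee L)+2B$ on $Q$, and $\mu\ge\kappa-2B$ on $\{\kappa\ge L\}$;*

*(b) $|\mu(z+hv)-\mu(z)-h|\le\delta$ whenever $v\in V$, $h\ge0$, $\kappa(z)\ge L$ and $a_v(z)\ge L/2$.*

Stability is preserved when $L$ or $\delta$ increases. If $F\in\mathcal F(\beta,B)$ has fan $V$, then $\lambda$ is $(V,L,Be^{-\beta L/2})$-stable for every $L$.

If $(V,L)$ is admissible, then $-\log S_{V,L}$ is $(V,L,0)$-stable. Indeed, (a) follows from (3.2) and the monotonicity of $S_n$. Under the conditions of (b) we have $\pi_{V,L}(z+hv)=\pi_{V,L}(z)$.

**Theorem 3** *For each $B\ge3$ there is $K_0$ with the following property. Let $V,V'$ be any two fans of size $B$, let $L>0$, and let $\delta\le1/K_0$. Suppose that $\mu$ is $(V,L,\delta)$-stable, that $\mu'$ is $(V',L,\delta)$-stable, and that $d(e^{-\mu},e^{-\mu'})\le\delta e^{-L/2}$. Then*
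$$|\mu(z)-\mu'(z)|\le K_0\,\delta\,\big(1+(\kappa(z)-L)_+\big)\qquad\text{for all }z\in Q .$$

The two fans need not be close, nor have the same number of vectors. The proof is in the Appendix.

**Theorem 4** *For each $B\ge3$ there is $K_1=K_1(B)\ge1$ with the following property. Let $F\in\mathcal F(\beta,B)$ and $\tau^{\beta/(\beta+1)}\le1/K_1$. For every sample such that $d(S_n,S)\le\tau/K_1$,*
$$\left|\log\frac{\hat S(z)}{S(z)}\right|\le K_1\,\tau^{\beta/(\beta+1)}\left(1+\log_+\frac{\tau^{2/(\beta+1)}}{S(z)}\right)\qquad\text{for all }z\in Q .$$

*Proof:* Let $V$ be a fan for $F$. Put $c_1=2+2Be^{B/2}$ and $\sigma=\tau/c_1$. Take $K_1\ge c_1$, so that $d(S_n,S)\le\sigma$. Let $L$ be the least positive integer with $e^{-(\beta+1)L/2}\le\sigma$, and put $\eta=\sigma e^{L/2}$. Then
$$e^{-\beta L/2}\le\eta\le e^{1/2}\,\tau^{\beta/(\beta+1)},$$
so $\eta$ is as small as we wish when $K_1$ is large.

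We check that $(V,L)$ is admissible. On $\{\kappa=L\}$ we have $|\lambda-L|\le B$, hence $|\sqrt{S_n/S}-1|\le e^{B/2}\eta$. This gives the first part of (3.2). On $\{\kappa\le L\}$ we have $S_{V,L}=S_n$. On $\{\kappa\ge L\}$, Proposition 1 gives
$$\big|\sqrt{S_{V,L}}-\sqrt S\big|\le\sigma+e^{(B-L)/2}\big(e^{B\eta}-1\big)\le(1+2Be^{B/2})\,\sigma .$$
Therefore $d(S_{V,L},S_n)\le c_1\sigma=\tau$.

It follows that $\hat L\le L$. Thus $-\log\hat S$ is $(\hat V,L,0)$-stable, and $d(\hat S,S)\le2\tau$. Apply Theorem 3 to $\lambda$ and $-\log\hat S$, with
$$\delta=2\tau e^{L/2}=2c_1\eta\ge Be^{-\beta L/2}.$$
The result follows because $\kappa(z)-L\le B+\log\big(\tau^{2/(\beta+1)}/S(z)\big)$. □

**Remark 4** Theorem 4 does not use independence, and applies to any sampling scheme for which $d(S_n,S)$ can be bounded. Replacing $m$ observations by arbitrary values changes $d(S_n,S)$ by at most $\sqrt{m/n}$.

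## 5 Convergence results on the whole quadrant

From now on the observations are i.i.d. Put
$$\varepsilon_n=\frac{\log\log n}{n},\qquad\delta_n=\varepsilon_n^{\beta/(2\beta+2)},\qquad p_n=\varepsilon_n^{1/(\beta+1)} .$$
The next proposition is proved in the Appendix.

**Proposition 5** *There are $K_2\ge1$ and $n_0$, depending only on $B$, such that for $F\in\mathcal F(\beta,B)$ the inequality $d(S_n,S)\le K_2\sqrt{\varepsilon_n}$ holds with probability at least $1-(\log n)^{-2}$ when $n\ge n_0$. Almost surely, it holds for all large $n$.*

We can now state the main result.

**Theorem 6** *Let $B\ge3$ and take $\tau=K_1K_2\sqrt{\varepsilon_n}$. There is $K$, depending only on $B$, such that for every $\beta>0$ and every $F\in\mathcal F(\beta,B)$ the bound*
$$\left|\log\frac{\hat S(z)}{S(z)}\right|\le K\,\delta_n\left(1+\log_+\frac{p_n}{S(z)}\right)\qquad\text{for all }z\in Q\tag{5.1}$$
*holds with probability at least $1-(\log n)^{-2}$ when $n\ge n_0(\beta,B)$. Almost surely, it holds for all large $n$.*

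*In particular, if $q_n\le1/2$ and $\delta_n\log(1/q_n)\to0$, then almost surely*
$$\sup_{x,y>1:\ \bar F(x,y)\ge q_n}\left|\frac{\hat{\bar F}(x,y)}{\bar F(x,y)}-1\right|=O\big(\delta_n\log(1/q_n)\big).$$

*Proof:* Combine Theorem 4 and Proposition 5. □

Taking ratios in (5.1) gives the same accuracy on $\{\bar F\ge q_n\}$ for $P[Y>y\mid X>x]$. It does so too for the excess probabilities $\bar F(x,y)/\bar F(u_1,u_2)$, simultaneously for all thresholds $1<u_1\le x$ and $1<u_2\le y$.

Knowledge of $B$ can be dispensed with.

**Corollary 7** *Let $\tau_n=(\log\log n)^{3/4}n^{-1/2}$. Let $B_n\to\infty$ so slowly that $K_1(B_n)\le(\log\log n)^{1/5}$ for large $n$. The estimator built with $(B_n,\tau_n)$ has the following properties.*

*(i) For every $F$ with continuous margins, $\sup_{x,y>1}|\hat F(x,y)-F(x,y)|\to0$ almost surely.*

*(ii) If $F\in\mathcal F(\beta,B)$ for some $B$, then almost surely, for all large $n$ and all $z\in Q$,*
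$$|\log\hat S(z)-\log S(z)|\le(\log\log n)\,n^{-\beta/(2\beta+2)}\,(1+\lambda(z)).$$
*Hence (1.2) holds. This applies, with some $\beta>0$, to every $F$ covered by Theorem 2.*

*Proof:* We always have $d(\hat S,S_n)\le\tau_n$, so $|\hat S-S_n|\le2\tau_n$. Part (i) follows from the Glivenko–Cantelli theorem for orthants, which holds for every distribution.

For (ii), $F\in\mathcal F(\beta,B_n)$ for large $n$. Proposition 5, applied with the fixed $B$, shows that almost surely $d(S_n,S)\le\tau_n/K_1(B_n)$ for large $n$. Now apply Theorem 4 with $B_n$. □

The following lower bounds are proved in the Appendix.

**Theorem 8** *Let $\beta>0$ and $B\ge3$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every estimator $\tilde S$ satisfies the following.*

*(i) For every $0<p\le1/n$,*
$$\sup_{F\in\mathcal F(\beta,B)}P\left[\sup_{S(z)\ge p}\left|\log\frac{\tilde S(z)}{S(z)}\right|\ge c\,n^{-\beta/(2\beta+2)}\log\frac1p\right]\ge\frac14 .$$

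*(ii)*
$$\sup_{F\in\mathcal F(\beta,B)}P\left[\sup_{S(z)\ge p_n/3}\left|\log\frac{\tilde S(z)}{S(z)}\right|\ge c\,\delta_n\right]\ge\frac14 .$$

*Both statements remain true if $F$ has a density and its margins are known to be standard Pareto.*

**Remark 5** By (ii), $\delta_n$ is the exact minimax rate for the weighted uniform loss in (5.1). By (i), the linear growth in $\log(1/S)$ is necessary, and the critical exponent in (1.2) is exact. For a prescribed $p\le1/n$, the upper and lower bounds differ by the factor $(\log\log n)^{\beta/(2\beta+2)}$. We do not know whether this factor can be removed.

The denominator $2\beta+2$ replaces the univariate $2\beta+1$ for a geometric reason. In the middle of a sector, a bias of $e^{-\beta A}$ requires both coefficients to exceed $A$, and the corresponding exceedance probability is of order $e^{-2A}$.

## 6 Examples

### 6.1 The survival Clayton model

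The simulations of Di Bernardino et al. (2010) use $\bar F(x,y)=(1+x+y)^{-1}$. Take the fan $(1,0),(1,1),(0,1)$. For $z=a(1,1)+b(1,0)$ with $a>0$,
$$\ell(z)=\log(1+e^{-b}+e^{-a-b}).$$
On the axis, $\ell=\log(1+e^{-b})$ for $b>0$. By symmetry, $F\in\mathcal F(1,3)$. Their second model, $(1+x+y^2)^{-1}$, is in the same class, with fan $(1,0),(1,\frac12),(0,\frac12)$. In both cases (1.2) holds for every $c<1/4$.

Radial extrapolation fails in the first model. Let $z=(r+1,r)$ with $r=2\log n$. The data reach the points $\rho z$ only for $\rho\le1/2+o(1)$, and
$$\lambda(\rho z)=\rho r+\log(1+e^\rho+e^{-\rho r}).$$
This function of $\rho$ is convex. At $\rho=1$ it exceeds its tangent at $1/2$ by a positive constant plus $o(1)$. Every chord or tangent taken in the observed range therefore leaves a relative error bounded away from zero.

### 6.2 Dependence that is invisible on the diagonal

For $x,y\ge1$ let
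$$\bar F(x,y)=\frac1{2xy}+\frac1{2(x^{5/4}+y^{5/2}-1)} .$$
Both margins have index 1, and the Juri–Wüthrich limit is that of independence. Extrapolating with this limit predicts approximately $1/(2xy)$. But $\bar F(y^2,y)\sim y^{-5/2}/4$, which is larger by a factor of order $\sqrt y$.

Theorem 2 applies to this model. Here $\kappa(s,t)=\min\{s+t,\max(5s/4,5t/2)\}$, with breaks at slopes $1/4$, $1/2$ and $2/3$. None of these slopes can be read from the marginal indices.

### 6.3 Usual families

Write $\bar F=C^*(\bar F_X,\bar F_Y)$, where $C^*$ is the survival copula, and take Burr, Fréchet or Student margins. Theorem 2 applies if $C^*$ is tame on $(0,u_0]^2$ for each $u_0<1$ and $\log C^*(e^{-s},e^{-t})$ is Lipschitz on $Q$.

The Lipschitz condition holds when $C^*$ is concave in each variable, since then $u_i\partial_iC^*\le C^*$. It also holds when the copula density is bounded away from zero and infinity. This covers the Gumbel, Galambos, asymmetric logistic, Joe, Marshall–Olkin, Frank and Plackett copulas, and the Clayton and survival Clayton copulas with positive parameter. Both conditions are preserved by finite mixtures.

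## 7 Appendix: proofs and auxiliary results

**Proof [Theorem 3]:** Primes refer to $V'$, and the constants in $O(\cdot)$ depend only on $B$. We identify cones with intervals of directions. Interiors are taken relative to the interval of all directions in $Q$.

*Step 1: constants.* The function $a_v-\kappa/2$ is homogeneous, Lipschitz, and equal to $1/2$ at $v$. So there is $\theta=\theta(B)>0$ such that, for every fan of size $B$, all directions within angle $\theta$ of $v$ are interior to $W_v$.

Choose $\rho=\rho(B)\ge B$ with the following property. If $v\in V$ and $v'\in V'$ make an angle greater than $\theta$, every $u\in\mathbb R^2$ with $|u|\le B$ can be written
$$u=\alpha v+\alpha'v',\qquad|\alpha v|+|\alpha'v'|\le\rho .\tag{7.1}$$

Put $M=L+c_0$. By (2.1) and the Lipschitz bounds, we can take $c_0=c_0(B)\ge4B+3$ so large that both fans satisfy:

**(P1)** If $y\in W_v$ and $\kappa(y)\ge M-4B-1$, then $y-v\in Q$. Moreover, every $x\in Q$ with $|x-y|\le\rho$ has $\kappa(x)\ge L$ and $a_v(x)\ge L/2$.

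**(P2)** If $\kappa(y)\ge M$ and $y$ makes an angle at least $\theta$ with both axes, then both coordinates of $y$ are at least $\rho$.

*Step 2: the observed region.* On $\{\kappa\wedge\kappa'\le M+2B^2\rho\}$, property (a) gives $\mu\wedge\mu'\le L+O(1)$. The hypothesis on $d$ then gives $1-e^{-|\mu-\mu'|/2}=O(\delta)$. For $K_0$ large, it follows that
$$\mu-\mu'=O(\delta)\quad\text{and}\quad|\mu-\mu'|\le1\qquad\text{on }\{\kappa\wedge\kappa'\le M+2B^2\rho\}.\tag{7.2}$$
This set contains the $\rho$-neighbourhood in $Q$ of
$$\Gamma=\{\kappa=M\}\cup\{\kappa'=M\}.$$
If $\kappa(y)=M$, then $\mu'(y)\ge M-2B-1$, and (a) forces $\kappa'(y)\ge M-4B-1$. The same holds with the fans exchanged. So (P1) applies to both fans at every point of $\Gamma$.

*Step 3: transport of increments.* Let $\kappa(z)\ge M$ and $y=\pi_{V,M}(z)$. We claim that
$$\mu(z+u)-\mu(z)=\mu(y+u)-\mu(y)+O(\delta)\qquad\text{if }|u|\le B,\ y+u\in Q .\tag{7.3}$$
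Use (2.3) at level $M$. By (P1) and (b), both $x=y$ and $x=y+u$ satisfy
$$\mu(x+hv+h'w)=\mu(x)+h+h'+O(\delta).$$
Here we use that the move along $v$ does not change $a_w$. Subtraction gives (7.3). The same statement holds for $\mu'$ with $\pi_{V',M}$.

*Step 4: cores and gaps.* Say that $v\in V$ and $v'\in V'$ are *paired* if their angle is at most $\theta$. By the choice of $\theta$, each vector has at most one partner. For paired vectors, call $W_v\cap W'_{v'}$ a *core*. Its interior contains $v$ and $v'$. The cone $W_v$ meets the interior of no core except the one attached to $v$, if there is one.

Call *gaps* the connected components of the complement of the union of the interiors of the cores. They are closed intervals, possibly reduced to a point. The two vectors on each axis are paired, so gaps make an angle at least $\theta$ with the axes.

We claim that for each gap $G$ there is $g\in\mathbb R^2$ such that
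$$\mu(y+u)-\mu(y)=g\cdot u+O(\delta)\qquad\text{for }y\in\Gamma\cap G,\ |u|\le B .\tag{7.4}$$
By (7.2), the same then holds for $\mu'$, with the same $g$.

First, $G$ is covered by the closed intervals $G\cap W_v\cap W'_{v'}$ with $v,v'$ *not* paired. Indeed, a direction of $G$ that lies in a core $W_v\cap W'_{v'}$ is on the boundary of one of the two cones, say $W_v$. It then lies in $W_w\cap W'_{v'}$ for a neighbour $w$ of $v$, and $w$ is not paired with $v'$.

Take $y\in\Gamma$ in such an interval, and write $u$ as in (7.1). By (P2), the points $y+\alpha v$ and $y+u$ lie in $Q$. By (P1), property (b) applies whatever the signs of $\alpha$ and $\alpha'$. Alternating (7.2) and (b), we get
$$\begin{aligned}\mu(y+u)&=\mu'(y+u)+O(\delta)=\mu'(y+\alpha v)+\alpha'+O(\delta)\\&=\mu(y+\alpha v)+\alpha'+O(\delta)=\mu(y)+\alpha+\alpha'+O(\delta).\end{aligned}$$
So (7.4) holds on this interval, with the vector $g$ defined by $g\cdot v=g\cdot v'=1$.

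If two of these intervals meet, their vectors $g$ differ by $O(\delta)$: evaluate at a common point of $\Gamma$, with $u=(1,0)$ and $u=(0,1)$. The gap is connected and the number of intervals is $O(1)$. This proves (7.4).

*Step 5: one step inwards.* Put $D=\mu-\mu'$ and let $\kappa(z)\wedge\kappa'(z)\ge M$. We show that some $v'\in V'$ with $z\in W'_{v'}$ satisfies
$$D(z)-D(z-v')=O(\delta).\tag{7.5}$$

Suppose first that $z$ is in a gap $G$. Write $z=av+bw$ with $a\ge b$. The directions between $z$ and $v+w$ lie in $W_v$. None of them is interior to a core, because that interior would be an interval containing $v$, and hence $z$. So $\pi_{V,M}(z)\in G$, and likewise $\pi_{V',M}(z)\in G$.

Take any $v'$ with $z\in W'_{v'}$. By (P2), (7.3) and (7.4), both $\mu(z)-\mu(z-v')$ and $\mu'(z)-\mu'(z-v')$ equal $g\cdot v'+O(\delta)$. This gives (7.5).

Suppose next that $z$ is in a core $W_v\cap W'_{v'}$. By (P1) and (b),
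$$\mu'(z)-\mu'(z-v')=1+O(\delta).$$
Let $y=\pi_{V,M}(z)\in W_v$. By (7.3), it suffices to show that $y-v'\in Q$ and
$$\mu(y)-\mu(y-v')=1+O(\delta).\tag{7.6}$$
If $y\in W'_{v'}$, this follows from (P1), (7.2) and property (b) of $\mu'$.

Otherwise, let $y^*\in\Gamma$ lie on the boundary ray of the core that is nearest to $y$. The directions between $y^*$ and $y$ lie in $W_v$ and are interior to no core. Hence $y$ and $y^*$ are in the same gap, and $y-v'\in Q$ by (P2). We have just proved (7.6) at $y^*$, and (7.4) transfers it to $y$.

*Step 6: conclusion.* Each step $z\mapsto z-v'$ stays in $Q$ and lowers $\kappa'$ by 1. After at most $1+(\kappa'(z)-M)_+$ steps we reach $\{\kappa\wedge\kappa'<M\}$, where $D=O(\delta)$ by (7.2). Summing (7.5) gives the theorem with $\kappa'$ in place of $\kappa$. The hypotheses are symmetric, so it also holds as stated. □

**Proof [Proposition 5]:** Let $m=\lceil B(\log n+B)\rceil$ and $r=5\log\log n$. For $z\in Q$ define $q\le z$ by $q_i=\lfloor z_i\rfloor\wedge m$.

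If both $q_i<m$, then $|z-q|\le2$, and $S(q)\le e^{2B+4B^2}S(z)$. Otherwise $\kappa(q)\ge m/B$, and $S(q)\le1/n$. Apply Theorem C(a) below to the $(m+1)^2$ possible values of $q$. For a constant $K$ depending only on $B$, we obtain
$$n|S_n(z)-S(z)|\le K\big(\sqrt{nrS(z)}+r\big)\qquad\text{for all }z\in Q,\tag{7.7}$$
outside an event of probability at most $(m+1)^2e^{-r}=O((\log n)^{-3})$. Now
$$\big|\sqrt{S_n}-\sqrt S\big|\le\min\left\{|S_n-S|/\sqrt S,\ \sqrt{|S_n-S|}\right\}.$$
Use the first bound where $S\ge r/n$ and the second elsewhere. This gives $d(S_n,S)=O(\sqrt{r/n})$, which is the first assertion.

For the second, take $n=2^j$ and apply Theorem C(b) with the norm $\sup_Q|\cdot|/(\sqrt{nrS}+r)$. By left continuity, this supremum can be restricted to rational points. Outside an event of probability $O(j^{-3})$, we get
$$k|S_k-S|\le30K\big(\sqrt{nrS}+r\big)\qquad\text{for all }k\le n .$$
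As above, $d(S_k,S)=O(\sqrt{\varepsilon_k})$ for $n/2<k\le n$. The Borel–Cantelli lemma concludes the proof. □

**Proof [Theorem 8]:** Write $z=(s,t)$, $e_1=(1,0)$ and $e_2=(0,1)$. Let $h\ge0$ be $C^2$ on $Q$ and vanish on the axes, with first and second derivatives $O(\xi)$. For small $\xi$, the function $e^{-s-t-h}$ is the survival function of the density
$$e^{-s-t-h}\big[(1+\partial_sh)(1+\partial_th)-\partial_s\partial_th\big]=e^{-s-t-h}(1+O(\xi)).\tag{7.8}$$
The corresponding $X$ and $Y$ are standard Pareto. In both parts we take $\xi=c_0e^{-\beta A}$, where $c_0$ is a small constant and $A\to\infty$. We use the methods of Le Cam and Fano (Tsybakov (2009), Chapter 2).

*(i)* Define $A$ by $e^{-(2\beta+2)A}=1/n$. Fix two convex $C^2$ functions $\phi$ and $\chi$ on $\mathbb R$, with
$$\phi(u)=|u|\ \text{ for }|u|\ge1,\qquad\chi(u)=0\ \text{ for }u\le0,\qquad\chi(u)=u-\tfrac12\ \text{ for }u\ge1 .$$
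The function $m=(s+t-\phi(s-t))/2$ is nondecreasing in each variable. It lies between $s\wedge t-\frac12$ and $s\wedge t$, and equals $s\wedge t$ when $|s-t|\ge1$. Let $F_0,F_1$ correspond to
$$h_0=\xi\chi(m),\qquad h_1=\xi\big(\chi(m)-\chi(m-A)\big).$$

For $F_0$ take the fan $(e_1,v,e_2)$ with $v=(1,1)/(2+\xi)$. Then $\ell=\xi(\chi(m)-s\wedge t)$, so $|\ell|\le\xi$. This function is constant along $v$ once $a_v\ge5$, and along $e_i$ once $a_{e_i}\ge1$. Hence $F_0\in\mathcal F(\beta,B)$ for large $n$.

For $F_1$ take the fan $(e_1,e_2)$, so that $\ell=h_1\in[0,\xi A]$. Let $s$ increase from the value $a$. If $t\le a-1$, then $h_1$ does not change. Otherwise $m\ge a-2$. The function $\chi(\cdot)-\chi(\cdot-A)$ is 1-Lipschitz and constant beyond $A+1$, so $h_1$ changes by at most
$$\xi(A+3-a)_+\le c_0\beta^{-1}e^{3\beta}e^{-\beta a}.$$
The variable $t$ is treated in the same way. Hence $F_1\in\mathcal F(\beta,B)$ for small $c_0$.

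The densities $f_0,f_1$ in (7.8) coincide on $\{s\wedge t<A\}$. Elsewhere they are at most $2e^{-s-t}$, and $|\log(f_1/f_0)|=O(\xi(1+s-A))$. Therefore
$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2=O(\xi^2e^{-2A})=O(c_0^2/n).$$
For small $c_0$, the laws of the two samples are within $1/2$ in total variation. Every test between them then errs with probability at least $1/4$ under one of them.

Put $T=\log(1/p)\ge(2\beta+2)A$ and $z=Tv$. Both survival functions are at least $p$ at $z$. For large $n$, their logarithms differ there by
$$\xi\chi(m(z)-A)\ge\xi\left(\frac T{2+\xi}-A-1\right)\ge c'\xi T,$$
where $c'>0$ depends only on $\beta$. An estimator with logarithmic error less than $c'\xi T/2$ at $z$ identifies the distribution. This proves (i).

*(ii)* Define $A$ by $e^{-(2\beta+2)A}=\varepsilon_n$, so that $e^{-2A}=p_n$ and $\xi=c_0\delta_n$. Fix a smooth $\psi$ with $0\le\psi\le\psi(0)=1$ and support in $\{|z|<1\}$. For integers $0\le i\le A/3$ put
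$$v^i=\left(\tfrac13+\tfrac iA,\ \tfrac23-\tfrac iA\right),\qquad z^i=A(e_1+v^i),\qquad h_i=\xi\psi(\cdot-z^i).$$
The supports of the $h_i$ are disjoint.

With the fan $(e_1,v^i,e_2)$ we have $\kappa=s+t$ and $\ell=h_i$. All coefficients are at most $A+9$ on the support of $h_i$. So the corresponding law $F_i$ is in $\mathcal F(\beta,B)$ when $c_0\le e^{-9\beta}$ and $n$ is large.

By (7.8), the $\chi^2$-divergence of $F_i$ from the law with $h=0$ is $O(\xi^2e^{-2A})$. The Kullback–Leibler divergence for the sample is therefore $O(c_0^2\log\log n)$. The logarithm of the number of hypotheses is asymptotic to $\log\log n$. For small $c_0$, Fano's inequality shows that every test errs with probability at least $1/4$ under some $F_i$.

At $z^i$ all these survival functions exceed $p_n/3$, and the logarithm of the $i$th differs from the others by $\xi$. A uniform logarithmic error below $\xi/2$ would identify $i$. This proves (ii). □

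**Proof [Theorem 2]:** We use Theorem B below. Call $\{av+bw:a,b\ge c\}$ a *shifted sector* of a fan.

*Step 1.* Let $f$ be tame on $[1,\infty)^2$. We claim that, for some fan and some $c$, one of the following holds on each shifted sector:

- $f(e^{z_1},e^{z_2})$ vanishes identically;
- it has constant sign, and $\log|f(e^{z_1},e^{z_2})|$ differs from a linear form by a bounded amount.

Apply Theorem B(b). By B(a), each of the finitely many functions $|\zeta_i|$ and $|\vartheta|$ that occur is eventually zero or asymptotic to $c'x^\varrho$. Take the fan formed by the axes and the slopes $\varrho>0$.

For large $c$, a shifted sector lies in a single band. Throughout it, either $y\ge2|\vartheta(x)|$ or $y\le|\vartheta(x)|/2$. Hence $|y-\vartheta(x)|$ is comparable to $y$ or to a power of $x$. Applying B(a) to the factor $\omega(x)$ proves the claim. The claim persists, with a larger $c$, when the fan is refined.

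*Step 2.* Put $\lambda_0(z)=-\log\bar F(e^{z_1},e^{z_2})$. By Step 1, $\lambda_0$ is within a bounded distance of a linear form on each shifted sector. Since $\lambda_0$ is Lipschitz, this holds on the whole sector.

The forms therefore agree on common rays. They define a continuous piecewise linear function $\kappa$ such that $\ell_0=\lambda_0-\kappa$ is bounded. As $\lambda_0\to\infty$ along every ray, $\kappa>0$ away from the origin. We normalize all fan vectors by $\kappa(v)=1$.

*Step 3.* The partial derivatives $\partial_i\ell_0$, set to zero where they do not exist, are bounded tame functions of $(x,y)$. Refine the fan so that Step 1 applies to both. On a shifted sector where $\partial_i\ell_0$ does not vanish identically, it has constant sign and
$$|\partial_i\ell_0|\asymp e^{-\alpha a-\alpha'b}.$$
Boundedness gives $\alpha,\alpha'\ge0$. They cannot both be zero, because $\ell_0$ is bounded and the shifted sector contains arbitrarily long horizontal and vertical segments.

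Thus, for some $\gamma>0$, the Lipschitz constant of $\ell_0$ on $\{a,b\ge m\}$ is $O(e^{-\gamma m})$. Starting from $(a,b)$, raise the smaller coefficient until it equals the larger, then raise both together. The total change of $\ell_0$ along this path is $O(e^{-\gamma(a\wedge b)})$. So $\ell_0$ has a limit as $a\wedge b\to\infty$.

*Step 4.* On a sector put $U(\xi,\eta)=e^{-\ell_0(av+bw)}$, where $\xi=e^{-a}$ and $\eta=e^{-b}$. This function is tame on $(0,1]^2$, and bounded away from zero and infinity.

By B(a), it has a limit as $\xi\to0$ for each $\eta>0$. Since $\ell_0$ is Lipschitz, this extension is continuous at $(0,\eta)$. The other edge is treated likewise, and Step 3 gives continuity at the origin. By B(c), the extension to $[0,1]^2$ is Hölder continuous. Hence $\ell_0$ satisfies (2.2) for some $\beta$ and $B$.

*Step 5.* Off the axes we have $\lambda=\lambda_0$. On the horizontal axis, (2.2) involves only $v_0$. By hypothesis, the tame function $x^{\kappa(1,0)}\bar F_X(x)$ is bounded away from zero and infinity. Applying B(a) to it, and then to its difference from its limit, shows that it converges at a power rate. The vertical axis is similar. Decreasing $\beta$ and increasing $B$ completes the proof. □

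### Auxiliary results

Tame functions are closed under composition, partial differentiation and limits in one of the variables. We also used the following facts.

**Theorem B** (Miller (1994); van den Dries and Miller (1996), Section 4; van den Dries and Speissegger (2002), Theorem 2.1)

*(a) A tame function of one variable is eventually zero or asymptotic to $cx^\varrho$, with $c\ne0$, as $x\to\infty$.*

*(b) (Preparation and cell decomposition.) Let $f$ be tame on $[1,\infty)^2$. For large $x$, the graphs of finitely many continuous tame functions $\zeta_i(x)$ cut the domain into bands, on each of which*
$$f(x,y)=\omega(x)\,|y-\vartheta(x)|^r\,u(x,y).$$
*Here $\omega$ and $\vartheta$ are tame, $r\in\mathbb R$, and $|u-1|\le1/2$.*

*(c) A continuous tame function on a compact set is Hölder continuous.*

**Theorem C**

*(a) There is a universal $K$ such that, for all $q\in Q$ and $r\ge1$,*
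$$P\left[\sup_{z\ge q}n|S_n(z)-S(z)|>K\big(\sqrt{nrS(q)}+r\big)\right]\le e^{-r}.$$

*(b) The partial sums $T_k$ of i.i.d. Banach-valued variables satisfy*
$$P\Big[\max_{k\le n}\|T_k\|>t\Big]\le9\,P\big[\|T_n\|>t/30\big].$$

Part (a) combines the inequality of Bousquet (2002) with the bound $O(\sqrt{nS(q)})$ for the mean of the supremum (van der Vaart and Wellner (1996), Theorem 2.14.1). Part (b) is due to Montgomery-Smith (1993).
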